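\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{Capacity Region of the Weakly Nonlinear Manakov WDM Channel with
Periodic Frames: The Exact First-Order Loss at High SNR and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interchannel nonlinearity can be mitigated at the transmitter, by shaping,
or at the receiver, by tracking phase and polarization noise. It has not
been known how the two should be combined, or whether some other technique
would do better. We answer both questions in an asymptotic regime. The
channel is the stochastic Manakov equation on a finite band, with periodic
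frames, any finite number of WDM users, and average power constraints.
First, the SNR tends to infinity, with the nonlinear phase shift
proportional to $\SNR^{-1/2}$. Then the dispersion memory $M$ tends to
infinity, with the frame length proportional to $M$. In this limit, we
determine the capacity region to first order in $1/M$, as well as the
capacity of one user among identically distributed interferers. The loss
with respect to the linear channel is the infimum of an explicit
log-determinant functional. The converse holds for all codes, and is matched
by sequence selection with a quartic cost function and a correlated Gaussian
decoding metric. In the same limit, selection with Euclidean detection
achieves the sum rate of Gaussian inputs with optimal detection. For two
users with a guard band on a lossless link, combining the two techniques
reduces the loss by a factor that tends to $8/(3\pi)$ as the frame length
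and then the normalized power increase.
\end{abstract}

\begin{IEEEkeywords}
Optical fiber communication, capacity region, nonlinear interference,
constellation shaping, entropy power inequality.
\end{IEEEkeywords}

\section{Introduction}

Most of what is known about the capacity of wavelength-division multiplexing
(WDM) systems comes from lower bounds. Gaussian inputs and digital
backpropagation gave a first benchmark \cite{Essiambre}. It was then
recognized that interchannel nonlinear interference (NLI) consists largely
of slow, frequency-dependent phase and polarization noise (PPN)
\cite{SFP,Dar}, and receivers designed for it raised the benchmark
\cite{SAF,GGK}. Secondini, Civelli, Forestieri, and Khan \cite{SCFK} raised
it again by \emph{sequence selection}, in which Gaussian sequences are
transmitted only if they pass a test based on a cost function. They left
open the optimal cost function, the optimal input distribution, and the
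distance from capacity.

Upper bounds have not followed. For the propagation equation, the known
bound is the linear capacity $\log(1+\SNR)$ \cite{KYK}, which does not see
the nonlinearity. Other converses concern simplified channels: a lumped
phase-noise model \cite{Kakavand}, models with cross-phase modulation (XPM)
and walk-off \cite{GK}, and truncated perturbation models \cite{RLBA,Ram}.
The outer bounds in \cite{GK,RLBA,Ram} do not fall below the linear
capacity. The difficulty is that the interference has no fixed statistics,
since every user can reduce it by giving up some rate. A tight converse must
account for all possible ways of making this trade.

The interplay between shaping and detection is also unsettled. Shaping can
reduce the slow intensity fluctuations that drive XPM \cite{PV}, but the
gain of short-block distribution matchers largely disappears when carrier
phase recovery is present \cite{CPFS}. The gain of sequence selection is
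more robust \cite{CFS}. Nevertheless, in \cite{SCFK} it drops from about
0.43~bit/s/Hz/pol on top of backpropagation to 0.11~bit/s/Hz/pol in the
configuration with PPN detection. Simulations cannot tell whether such a
drop is due to an imperfect cost function or is unavoidable.

In this work, we solve the joint optimization of shaping and detection, with
a matching converse, for a weakly nonlinear link at high SNR and long
memory. We start from the dual-polarization Manakov equation with periodic
frames and finite bandwidth, including four-wave mixing (FWM) and
signal--noise interaction. The result gives the leading term of the capacity
loss for any number of users and any positive weighting of their rates. It
identifies an optimal cost function, and shows that shaping and detection
enter the problem symmetrically. It does not concern the behavior of
capacity as the power grows at fixed noise.

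The description of XPM as frequency-resolved PPN is due to \cite{SFP,Dar},
and the rejection sampling transmitter to \cite{SCFK}. The converse uses the
Fisher information argument of Stam and Blachman \cite{Stam,Blachman}. The
resulting inequality is related to those in \cite{ZF,LV,AJN}, and plays the
role that extremal inequalities play for linear channels with noisy
interference \cite{SKC}. Here, it is applied to the fluctuations of the
Stokes parameters of the codewords, rather than to the codewords themselves.

Section~II defines the channel, and Section~III states the main result.
Section~IV analyzes the NLI. Sections~V and VI prove the lower and upper
bounds on capacity. Section~VII derives the duality and some closed-form
expressions, and Section~VIII concludes the paper.

\emph{Notation}: logarithms are natural, $i$ is the imaginary unit,
$\dagger$ denotes the conjugate transpose, $K^{*}$ the adjoint of an
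operator, and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. Differential
entropy is $h(\cdot)$ and relative entropy is $D(\cdot\|\cdot)$. For a real
random vector $G$, $D(G)$ is its relative entropy with respect to the
standard Gaussian distribution. The \emph{unbiased distribution} $p_0$ is
that of $2n$ i.i.d. circularly symmetric complex Gaussian variables with
unit variance. A superscript $N$ denotes a sequence of $N$ frames. The
letter $C$ in estimates denotes a constant that may change from line to
line.

\section{System Description and Problem Formulation}

A finite set $\mathcal U$ of at least two users shares a link of length $L$,
dispersion $\beta_2\neq0$, and nonlinear coefficient $\gamma$. Each user has
bandwidth $W$ and power $P$ per polarization. The band of user $v$ starts at
frequency $d_vW$, with $|d_u-d_v|\ge1$ for $u\ne v$, so that Nyquist spacing
is allowed. The signal is periodic over a frame of $n$ symbols, as in a
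split-step simulation. The relevant dimensionless parameters are
\begin{equation}
\sigma^2=\frac1{\SNR},\qquad M=2\pi|\beta_2|LW^2,\qquad
\tau=\frac nM,\qquad \nu=\gamma PL\sqrt{\SNR},
\end{equation}
where $M$ is the dispersion memory in symbols.

User $v$ occupies the tones $B_v=\lfloor d_vn\rfloor+\{1,\ldots,n\}$. The
field lives on an arbitrary finite set of tones $\Lambda$, which contains
all the bands and may depend on $n$. Let $A_k(z)\in\mathbb C^2$ be the
normalized amplitude of tone $k$ at distance $zL$, with the linear
dispersion removed. The Manakov equation on $\Lambda$ reads
\begin{align}
dA&=i\sigma\nu\,\mathcal N(z,A)\,dz+\sigma\,dw(z),\qquad 0\le z\le1,
\label{eq:manakov}\\
\mathcal N_k(z,A)&=\frac{f(z)}n\sum_{p,q}e^{-2\pi izpq/(\tau n)}
\,(A_{k+p+q}^\dagger A_{k+q})\,A_{k+p},\label{eq:N}
\end{align}
where all tone indices belong to $\Lambda$, and the components of $w$ are
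independent complex Brownian motions with unit variance at $z=1$. The power
profile $f$ is positive and of bounded variation, with $f=1$ for ideal
distributed amplification. Its transform satisfies
\begin{equation}
F(s)=\int_0^1f(z)e^{-2\pi isz}dz,\qquad F(-s)=\overline{F(s)},\qquad
|F(s)|\le C\min\{1,|s|^{-1}\}.\label{eq:F}
\end{equation}
Changing the sign of $\beta_2$ conjugates $F$ and does not affect the
analysis.

The input $x_v\in\mathbb C^{2n}$ and the output $y_v\in\mathbb C^{2n}$ of
user $v$ are the restrictions to $B_v$ of $A(0)$ and $A(1)$. The other tones
are initially zero, and $x=(x_v)_{v\in\mathcal U}$. Different frames see
independent noise. Codes may span any number $N$ of frames, subject only to
$E\|X_v^N\|^2\le2nN$.

To treat two capacity problems at once, we divide the users into
\emph{classes} and choose weights $\mu_v\ge0$ such that
$\mu_c=\sum_{v\in c}\mu_v>0$ for each class $c$. The \emph{capacity loss}
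per frame is
\begin{equation}
\Delta_{n,\sigma}=\inf\sum_v\mu_v\left[2n\log(1+\SNR)
-\frac1NI(X_v^N;Y_v^N)\right].\label{eq:loss}
\end{equation}
The infimum is over all $N$ and all independent inputs that satisfy the
power constraint and are identically distributed within each class. Two
cases are of particular interest.
\begin{itemize}
\item If every class has one member, (\ref{eq:loss}) gives the largest
weighted sum rate in the capacity region of the interference channel, by
Fano's inequality and random coding \cite{Ahlswede}. Varying the weights
describes the whole region.
\item If there is one class, and one user has unit weight while the others
have zero weight, (\ref{eq:loss}) gives the capacity of that user under
behavioral model \emph{c} of \cite{AK}. This is the problem posed in
\cite{SCFK}.
\end{itemize}

We let first $\sigma\to0$ and then $n\to\infty$, keeping fixed $\nu>0$,
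$\tau>0$, the profile, the channel plan, the classes, and the weights. We
call this \emph{the iterated limit}. For orientation, the 1000~km link of
\cite{SCFK} has $M\approx340$ and, at $P=0.25$~mW, $\SNR\approx29$~dB and
$\nu\approx9$. No error estimate at these finite values is claimed.

\section{Capacity in the Iterated Limit}

\subsection{General Idea}

Divide a frame into a few large cells in time and frequency. In each cell,
the $2\times2$ coherency matrix of a Gaussian signal fluctuates slightly
around the identity. These fluctuations are asymptotically a white Gaussian
field, and the PPN seen by another user is a linear transformation of this
field. A transmitter can reduce the covariance of its field from $I$ to $S$,
at a cost in entropy. A receiver can reduce the weight of the affected
directions from $I$ to $R$, at a cost that turns out to have the same form.
We show that, to first order, there is nothing else to optimize.

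\subsection{Main Result}

Let $\mathbb H$ be the real Hilbert space of sequences
$\theta=(\theta_j)_{j\in\mathbb Z}$ of functions
$\theta_j:[0,1]\to\mathbb C^{2\times2}$ with $\theta_{-j}=\theta_j^\dagger$
and inner product
\[
\langle\theta,\theta'\rangle=\sum_j\int_0^1
\tr\{\theta_j(\omega)^\dagger\theta'_j(\omega)\}\,d\omega .
\]
Here $\omega$ is the position within the band, and $j$ is the frequency of
the fluctuation. Put $\mathcal M(B)=B+(\tr B)I$ for $2\times2$ matrices;
this map is self-adjoint, with eigenvalues $3,1,1,1$. The \emph{coupling
operators} on $\mathbb H$ are $K_{vv}=0$ and, for $u\ne v$,
\begin{equation}
(K_{vu}\theta)_j(\omega)=\sqrt2\,\nu\int_0^1
F\!\left(\frac{j(d_u-d_v+\omega'-\omega)}\tau\right)
\mathcal M(\theta_j(\omega'))\,d\omega'.\label{eq:K}
\end{equation}
They are Hilbert--Schmidt, as shown in the proof of Lemma~\ref{lem:nli}.

A self-adjoint operator $S$ is \emph{admissible} if $0<S\le I$ and $I-S$ has
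finite rank. Let $\ell(S)=\tr(S-I)-\log\det S\ge0$. For admissible $S_v$ and
$R_v$, with $S_v=S_c$ for all $v$ in class $c$, define
\begin{equation}
\Phi_v=\frac12\Big[\ell(S_v)+\ell(R_v)
+\sum_u\tr(R_vK_{vu}S_uK_{vu}^*)\Big],\qquad
\Phi=\sum_v\mu_v\Phi_v,\qquad \Phi^\star=\inf_{S,R}\Phi .\label{eq:Phi}
\end{equation}

\begin{theorem}\label{thm:main}
For the channel of Section~II, with fixed $\nu$ and $\tau$,
\[
\lim_{n\to\infty}\ \limsup_{\sigma\to0}\ |\Delta_{n,\sigma}-\Phi^\star|=0 .
\]
For every $\varepsilon>0$, a loss of at most $\Phi^\star+\varepsilon$ is
achieved in the iterated limit by independent frames generated by rejection
sampling with the cost function (\ref{eq:cost}) and decoded with the metric
(\ref{eq:metric}). The acceptance rate stays bounded away from zero.
\end{theorem}

Thus, if the weights sum to one, the weighted capacity per symbol and
polarization is
\begin{equation}
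\log(1+\SNR)-\frac{\Phi^\star}{2\tau M}+o\!\left(\frac1M\right)
\label{eq:expansion}
\end{equation}
in the iterated limit.

We will use the fact that $\Phi^\star$ is continuous in the operators
$K_{vu}$ for the Hilbert--Schmidt norm. Indeed, $\sqrt{2\Phi}$ is the
Euclidean norm of a vector whose only entries depending on $K$ are
$\sqrt{\mu_v}\,\|R_v^{1/2}K_{vu}S_u^{1/2}\|_{\HS}$. It is therefore
Lipschitz in $K$, uniformly over admissible $S$ and $R$.

\section{Structure of the Nonlinear Interference}

\subsection{Low Noise}

Let $\xi_v(x)$ be the restriction to $B_v$ of
$\int_0^1\mathcal N(z,A(0))\,dz$, let $w_v$ be that of $w(1)$, and put
$V_v=(Y_v-x_v)/\sigma$. Since the power constraint allows rare frames of
very high energy, we need estimates that hold for every input.

\begin{lemma}\label{lem:noise}
Fix $n$ and $\Lambda$. For every deterministic input $x$ and $\sigma\le1$,
with $b=1+\|x\|$,
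\begin{gather}
E\|Y_v-x_v\|\le C\min\{\sigma b^3,b\},\qquad
E\|V_v-w_v-i\nu\xi_v(x)\|^2\le C\sigma^2b^{10},\label{eq:first}\\
h(V_v)\ge2n\log(\pi e)-C\min\{\sigma b^{10},\log(1+b)\}.\label{eq:hV}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The product $\langle A,\mathcal N(z,A)\rangle$ is real, being proportional
to the time integral of the squared intensity. The drift in
(\ref{eq:manakov}) thus preserves $\|A\|$, and $\|A\|^2$ is a rescaled
squared Bessel process. The solution is global, and every $L^m$ norm of
$A(z)$ is at most $C_mb$. By (\ref{eq:manakov}), that of $A(z)-A(0)$ is at
most $C_m\sigma b^3$. Since $\mathcal N$ is cubic,
\begin{equation}
E\|\mathcal N(z,A(z))-\mathcal N(z,A(0))\|^2\le C\sigma^2b^{10}.
\label{eq:drift}
\end{equation}
This proves (\ref{eq:first}).

If $U=w_v+\int_0^1u\,dz$, with $u$ adapted and
$\delta^2=E\int_0^1\|u\|^2dz$, Girsanov's theorem gives
$D(P_U\|p_0)\le\delta^2$ \cite[Prop.~1]{Lehec}. Hence
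\begin{equation}
h(U)=2n\log\pi+E\|U\|^2-D(P_U\|p_0)
\ge2n\log(\pi e)-2\sqrt{2n}\,\delta-\delta^2.\label{eq:girsanov}
\end{equation}
Taking $U=V_v-i\nu\xi_v(x)$ and using (\ref{eq:drift}) gives the first bound
in (\ref{eq:hV}). For the second, condition on the path up to $z=1-l$, with
$l=b^{-6}$. The remaining increment of $V_v$, divided by $\sqrt l$, has the
form of $U$ after rescaling the distance. The mean of the corresponding
$\delta^2$ is at most $Clb^6=C$. Conditioning reduces entropy, so
$h(V_v)\ge2n\log l-C$.
\end{IEEEproof}

\subsection{Long Memory}

Call $\theta\in\mathbb H$ \emph{regular} if its components are continuous
and only finitely many are nonzero. For regular $\theta$, define a Hermitian
matrix $H_\theta$ of order $2n$ by its $2\times2$ blocks, and a quadratic
form $Q_\theta$ on $\mathbb C^{2n}$:
\[
(H_\theta)_{k,k+j}=\frac1{\sqrt n}\,\theta_j\!\left(\frac{2k+j}{2n}\right),
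\qquad Q_\theta(x_v)=x_v^\dagger H_\theta x_v-\tr H_\theta .
\]
Fix an orthonormal basis $\theta^1,\theta^2,\ldots$ of regular elements, and
write $H_a$ and $Q_a$ for $\theta=\theta^a$. Let $\Pi_r$ be the projection
onto the span $\mathbb H_r$ of the first $r$ elements, and let
$Q=(Q_1,\ldots,Q_r)^T$. Note that $K_{vu}^*\theta^a$ is regular.

We split the first-order NLI as
\begin{equation}
\xi_v(x)=s_v(x_v)+\zeta_v(x).
\end{equation}
Here $s_v$ consists of the intrachannel terms, whose tones all lie in $B_v$,
and of the mean XPM rotation $3(|\mathcal U|-1)F(0)x_v$.

\begin{lemma}\label{lem:nli}
Let the inputs be independent with distribution $p_0$, and let $n\to\infty$.

(a) $Q(X_v)$ converges in distribution to a standard Gaussian vector, and
$\re\langle H_aX_v,H_bX_v\rangle\to\delta_{ab}$ in $L^2$. Every moment of
$Q_a(X_v)$ and $\|H_aX_v\|$ stays bounded. The same holds for any finite
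orthonormal set of regular elements.

(b) For every $r$,
\[
E\Big\|\sqrt2\,\nu\zeta_v-\sum_u\sum_{a,b\le r}
\langle\theta^a,K_{vu}\theta^b\rangle\,Q_b(X_u)\,H_aX_v\Big\|^2
\to\sum_u\|K_{vu}-\Pi_rK_{vu}\Pi_r\|_{\HS}^2 .
\]

(c) For every $a$, the difference
$\sqrt2\,\nu\re\langle H_aX_v,\zeta_v\rangle
-\sum_uQ_{K_{vu}^*\theta^a}(X_u)$ tends to zero in probability.
\end{lemma}

\begin{IEEEproof}
(a) By Riemann sums, $\tr(H_\theta H_{\theta'})\to
\langle\theta,\theta'\rangle$. Since $H_\theta$ has a bounded number of
nonzero diagonals, its operator norm is $O(n^{-1/2})$. After
diagonalization, $Q_\theta$ is a weighted sum of independent centered
exponential variables. Lyapunov's theorem and linearity in $\theta$ give the
Gaussian limit, and the same representation gives the moment bounds. The
variance of $X_v^\dagger H_aH_bX_v$ is $\|H_aH_b\|_{\HS}^2=O(1/n)$.

(b) Fix $k\in B_v$ in (\ref{eq:N}). The XPM terms due to user $u\neq v$ are
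those with $k+p\in B_v$ and $k+q,k+p+q\in B_u$, and those obtained by
exchanging $p$ and $q$. We call FWM the terms that are neither intrachannel
nor XPM.

An FWM term has $pq\ne0$, so its conjugated tone differs from the other two.
Distinct monomials of this kind are orthogonal, and each occurs at most
twice in a component of $\xi_v$. Moreover, a band edge must separate $k$
from $k+p$, or $k+q$ from $k+q+p$. The same holds with $p$ and $q$
exchanged. Hence at most $C\min\{|p|,|q|\}$ values of $k$ contribute for
given $p$ and $q$. By (\ref{eq:F}), the mean FWM energy is at most
\begin{equation}
\frac C{n^2}\sum_{1\le p\le q}p\min\Big\{1,\frac{n^2}{p^2q^2}\Big\}
\le\frac C{n^2}\sum_{p\ge1}\min\Big\{n,\frac{n^2}{p^2}\Big\}=O(n^{-1/2}).
\end{equation}

The XPM contribution of user $u$ to $\sqrt2\,\nu\zeta_v$ is exactly
$[K^{(n)}(X_uX_u^\dagger-I)]X_v$, where $K^{(n)}$ is the following linear
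map on Hermitian matrices, with
$g=\lfloor d_un\rfloor-\lfloor d_vn\rfloor$:
\[
(K^{(n)}B)_{k,k+j}=\frac{\sqrt2\,\nu}n\sum_m
F\!\left(\frac{j(g+m-k)}{\tau n}\right)\mathcal M(B_{m,m+j}).
\]
Riemann sums give $\tr(H_aK^{(n)}H_b)\to
\langle\theta^a,K_{vu}\theta^b\rangle$. Further,
\[
\|K^{(n)}\|_{\HS}^2=\sum_j\frac{24\nu^2}{n^2}\sum_{k,m}
\Big|F\Big(\frac{j(g+m-k)}{\tau n}\Big)\Big|^2 .
\]
Since $|g|\ge n$, at most $q$ pairs $(k,m)$ have $|g+m-k|=q$. Using
$|F(s)|^2\le C|s|^{-3/2}$, the term with index $j\ne0$ is at most
$Cn^{-2}\sum_{q\le Cn}q\,(n/|j|q)^{3/2}\le C|j|^{-3/2}$. By dominated
convergence, $\|K^{(n)}\|_{\HS}\to\|K_{vu}\|_{\HS}<\infty$.

The random matrix $X_uX_u^\dagger-I$ is centered and has identity covariance
on the space of Hermitian matrices. Thus
$E\|[\mathcal L(X_uX_u^\dagger-I)]X_v\|^2=\|\mathcal L\|_{\HS}^2$ for every
linear map $\mathcal L$ on that space, and the contributions of different
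users $u$ are orthogonal. Apply this to
\[
\mathcal L=K^{(n)}-\sum_{a,b\le r}\langle\theta^a,K_{vu}\theta^b\rangle
H_a\tr(H_b\,\cdot).
\]
The limits above give $\|\mathcal L\|_{\HS}^2\to
\|K_{vu}\|_{\HS}^2-\|\Pi_rK_{vu}\Pi_r\|_{\HS}^2$, as required.

(c) Take the real inner product of the vector in (b) with $H_aX_v$, for
$r\ge a$, and use (a). The first term in (c) is then approximated in $L^1$
by $\sum_uQ_{\Pi_rK_{vu}^*\theta^a}(X_u)$, with an error that vanishes when
first $n$ and then $r$ tend to infinity. The projection $\Pi_r$ can be
removed in the same sense, because $EQ_\theta^2\to\|\theta\|^2$.
\end{IEEEproof}

\section{Capacity Lower Bound via Sequence Selection}

In (\ref{eq:Phi}), it suffices to consider operators $I-S_v$ and $I-R_v$
supported on some $\mathbb H_r$. Indeed, $\Pi_r(I-S)\Pi_r\to I-S$ in trace
norm for every admissible $S$. We fix such operators, regard them as
$r\times r$ matrices, and show that each user $v$ can have a loss of at most
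$\Phi_v$ in the iterated limit.

\subsection{Cost Function}

User $v$ draws a frame from $p_0$ and accepts it with probability
$e^{-\lambda_v}$, where
\begin{equation}
\lambda_v(x_v)=\tfrac12\,Q(x_v)^T(S_v^{-1}-I)\,Q(x_v).\label{eq:cost}
\end{equation}
This is the algorithm of \cite{SCFK} with an exponentially distributed
threshold. By Lemma~\ref{lem:nli}(a), the acceptance rate $\eta_v$ tends to
$(\det S_v)^{1/2}$. Under the distribution $p_v$ of the accepted frames, $Q$
converges with its moments to a centered Gaussian vector with covariance
$S_v$. Therefore
\[
D(p_v\|p_0)=-\log\eta_v-E\lambda_v\to\tfrac12\ell(S_v).
\]
Since $p_v\le p_0/\eta_v$, the mean-square errors in Lemma~\ref{lem:nli}
increase at most by a constant factor after selection.

The mean energy of an accepted frame is $2n(1+\delta_v)$, with
$\delta_v=O(n^{-1/2})$. We multiply the frame by
$(1+\delta_v)^{-1/2}$ to meet the power constraint. The transmitted frame
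then satisfies
\begin{equation}
h(X_v)=2n\log(\pi e)+2n[\delta_v-\log(1+\delta_v)]-D(p_v\|p_0)
\ge2n\log(\pi e)-\tfrac12\ell(S_v)-o(1).\label{eq:hX}
\end{equation}
We adjust the mean rotation in $s_v$ to the rescaled inputs. The terms of
$\zeta_v$ form finitely many groups, one for each triple of users. Each
group is bounded in $L^2$ and is multiplied by a factor that tends to one,
so the rescaling does not affect the limits below.

\subsection{Decoding Metric}

Let $e_1(y),\ldots,e_r(y)$ be obtained from $iH_1y,\ldots,iH_ry$ by
Gram--Schmidt orthonormalization for the real inner product. For large $n$,
their Gram determinant is a nonzero polynomial, so the $e_a$ are defined and
continuous almost everywhere. For an output $y$ and a candidate input $x_v$,
put
\[
\epsilon=\frac{y-i\sigma\nu s_v(y)-x_v}\sigma,\qquad
t_a=\sqrt2\re\langle e_a(y),\epsilon\rangle,
\]
\begin{equation}
q(y|x_v)=\frac{(\det R_v)^{1/2}}{(\pi\sigma^2)^{2n}}
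\exp\Big\{-\|\epsilon\|^2+\tfrac12\,t^T(I-R_v)\,t\Big\}.\label{eq:metric}
\end{equation}
The receiver thus applies first-order backpropagation to its own band, and
discounts errors in the directions of the PPN. For $R_v=I$, the metric is
Euclidean. As a function of $x_v$, (\ref{eq:metric}) is a Gaussian
probability density.

\subsection{Achievable Rate}

Let $p$ be the density of the transmitted frame, and
$q(y)=\int p(x_v)q(y|x_v)\,dx_v$. The usual mismatched decoding bound gives
the achievable rate
\begin{equation}
E\log q(Y_v|X_v)-E\log q(Y_v)\le I(X_v;Y_v).\label{eq:air}
\end{equation}
The density $p$ is positive, bounded, and continuous. As $\sigma\to0$,
$q(Y_v)\to p(X_v)$ in probability, while $q(Y_v)\le\sup p$. By Fatou's
lemma, $\liminf E\{-\log q(Y_v)\}\ge h(X_v)$.

The inputs have finite moments of all orders. By Lemma~\ref{lem:noise} and
the moment bounds in its proof, $\epsilon\to w_v+i\nu\zeta_v$ in $L^2$.
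Since $w_v$ is independent of the inputs,
\begin{equation}
\lim_{\sigma\to0}\big[-E\log q(Y_v|X_v)-2n\log(\pi e\sigma^2)\big]
=\tfrac12\ell(R_v)
+\tfrac12E\big\{\|\sqrt2\,\nu\zeta_v\|^2-\bar t^{\,T}(I-R_v)\bar t\,\big\},
\label{eq:cross}
\end{equation}
where $\bar t_a=\sqrt2\,\nu\re\langle e_a(X_v),i\zeta_v\rangle$.

The expression in braces is a quadratic form in $\sqrt2\,\nu\zeta_v$ with
eigenvalues in $[0,1]$. Replace this vector by the finite sum in
Lemma~\ref{lem:nli}(b). As $n\to\infty$, the square root of the expectation
changes by at most $C\sum_u\|K_{vu}-K_{vu}^r\|_{\HS}$, where
$K^r_{vu}=\Pi_rK_{vu}\Pi_r$ and $C$ depends only on the acceptance rates. In
the finite sum, the coefficient vector $\sum_uK_{vu}^rQ(X_u)$ is independent
of $X_v$, and $iH_aX_v-e_a(X_v)\to0$ in $L^2$. The expectation therefore
tends to $\sum_u\tr(R_vK^r_{vu}S_uK_{vu}^{r*})$.

We can now increase $r$ with the operators $S$ and $R$ fixed, which changes
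neither the source nor the metric. It follows that (\ref{eq:cross}) tends to
$\Phi_v-\frac12\ell(S_v)$. Together with (\ref{eq:hX}) and (\ref{eq:air}),
this proves the achievability part of Theorem~\ref{thm:main}.

\section{Capacity Upper Bound}

\subsection{An Entropy Inequality}

In this subsection, the $K_{vu}$ are arbitrary real $r\times m$ matrices.
Since $\ell$ is coercive, $\Phi$ attains its minimum over positive definite
matrices $S_c$ and $R_v$. At a minimum,
\begin{equation}
R_v^{-1}=I+\sum_uK_{vu}S_uK_{vu}^T,\qquad
S_c^{-1}=I+\frac1{\mu_c}\sum_{u\in c}\sum_v\mu_vK_{vu}^TR_vK_{vu},
\label{eq:fixed}
\end{equation}
where the first equation is taken as a definition if $\mu_v=0$. In
particular, the minimizing matrices are admissible.

\begin{lemma}\label{lem:epi}
Let $(S,R)$ be any positive definite solution of (\ref{eq:fixed}). Let
$G_u\in\mathbb R^{mN}$ be independent, identically distributed within each
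class, and such that $D(G_u)<\infty$. Put $T_v=\sum_uK_{vu}G_u+Z_v$, where
the matrices act on each of the $N$ blocks, and $Z_v$ is standard Gaussian
and independent of $G=(G_u)$. Then
\begin{equation}
\sum_v\mu_v\,[D(G_v)+I(G;T_v)]\ge N\,\Phi(S,R).\label{eq:epi}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Repeating all matrices $N$ times along the diagonal preserves
(\ref{eq:fixed}) and multiplies $\Phi$ by $N$, so we may take $N=1$. We may
also center the $G_u$, which does not increase the left-hand side. Put
\[
U_u=S_u^{-1/2}G_u,\qquad L_{vu}=R_v^{1/2}K_{vu}S_u^{1/2},\qquad
T'_v=R_v^{1/2}T_v=\sum_uL_{vu}U_u+R_v^{1/2}Z_v .
\]
Equations (\ref{eq:fixed}) become
\begin{equation}
\sum_uL_{vu}L_{vu}^T=I-R_v,\qquad
\sum_{u\in c}\sum_v\mu_vL_{vu}^TL_{vu}=\mu_c(I-S_c).\label{eq:LL}
\end{equation}
If $\Sigma_u$ is the covariance of $U_u$, the definitions give
\begin{align*}
D(G_v)&=D(U_v)-\tfrac12\log\det S_v-\tfrac12\tr\{(I-S_v)\Sigma_v\},\\
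I(G;T_v)&=-D(T_v')+\tfrac12\ell(R_v)
+\tfrac12\sum_u\tr(L_{vu}\Sigma_uL_{vu}^T).
\end{align*}
By (\ref{eq:LL}), the terms containing the $\Sigma_u$ cancel in the weighted
sum, so they can be evaluated at $\Sigma_u=I$. The left-hand side of
(\ref{eq:epi}) therefore equals
\begin{equation}
\Phi(S,R)+\sum_v\mu_v\,[D(U_v)-D(T_v')].\label{eq:surplus}
\end{equation}

For a random vector $U$, let $U^t=e^{-t}U+\sqrt{1-e^{-2t}}\,Z$, with $Z$
standard Gaussian and independent of $U$. Let $\rho(U^t)$ be its score
relative to the Gaussian distribution, characterized by
$E\{\rho\,\phi(U^t)\}=E\{U^t\phi(U^t)-\nabla\phi(U^t)\}$ for smooth test
functions $\phi$. For $U$ of finite variance, de Bruijn's identity
\cite{CS} states that
\[
D(U)=\int_0^\infty E\|\rho(U^t)\|^2dt .
\]
By the first equation in (\ref{eq:LL}), $(T_v')^t$ is distributed as
$\sum_uL_{vu}U_u^t+R_v^{1/2}Z_v$. The same equation and integration by parts
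show that the relative score of this sum is the conditional expectation of
$\sum_uL_{vu}\rho_u$ given the sum, where $\rho_u=\rho(U_u^t)$. The $\rho_u$
are independent and centered, and within class $c$ they are copies of one
vector $\rho_c$. Jensen's inequality and the second equation in
(\ref{eq:LL}) give
\[
\sum_v\mu_vE\|\rho((T'_v)^t)\|^2\le\sum_{v,u}\mu_vE\|L_{vu}\rho_u\|^2
=\sum_c\mu_cE\{\rho_c^T(I-S_c)\rho_c\}\le\sum_v\mu_vE\|\rho_v\|^2 .
\]
Integration over $t$ shows that the sum in (\ref{eq:surplus}) is
nonnegative.
\end{IEEEproof}

For $N=1$ and centered Gaussian $G_u$ with covariances $S_u'$, the left-hand
side of (\ref{eq:epi}) equals $\min_{R'}\Phi(S',R')$. Hence \emph{every}
positive definite solution of (\ref{eq:fixed}) is a global minimizer. By
continuity, $\Phi^\star$ can be computed by solving (\ref{eq:fixed}) for
$K^r_{vu}$ with increasing $r$.

We now return to the fiber and consider arbitrary $N$ and arbitrary inputs
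allowed in (\ref{eq:loss}). A subscript $J$ selects a frame uniformly at
random. Below, $o(1)$ and convergence in probability refer to the iterated
limit, and are uniform over $N$ and the input distributions under
consideration.

\subsection{Decomposition of the Loss}

Rare frames of high energy could transfer power between the bands. To make
them harmless, we compare the output with the heavy-tailed density
$p_*=(1-1/n)p_0+p_1/n$, where $p_1(y)\propto(1+\|y\|)^{-4n-1}$. Then
\[
-\log p_*(y)\le2n\log\pi-\log(1-1/n)+\psi(y),\qquad
\psi(y)=\min\{\|y\|^2,\,C_n\log(2+\|y\|)\},
\]
for a suitable constant $C_n$, and $\psi$ is Lipschitz.

Since $E\|X_J\|^2\le2n|\mathcal U|$, the averages of the two minima in
Lemma~\ref{lem:noise} tend to zero with $\sigma$, uniformly over the inputs.
To see this, split each average at $b=\sigma^{-1/20}$. In particular,
\begin{equation}
E\|Y_{v,J}-X_{v,J}\|\to0\quad\text{as }\sigma\to0,\label{eq:close}
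\end{equation}
so that $E\psi(Y_{v,J})\le2n+o(1)$. Define the nonnegative quantities
\[
\alpha_v=\frac1ND(P_{Y_v^N}\|p_*^{\otimes N}),\qquad
\kappa_v=\frac1NI(X^N;Y_v^N|X_v^N).
\]
The bound on $\psi$, and (\ref{eq:hV}) applied to each frame, give
\begin{align*}
\tfrac1Nh(Y_v^N)&\le2n\log(\pi e)-\alpha_v+o(1),\\
\tfrac1Nh(Y_v^N|X_v^N)&=\kappa_v+\tfrac1Nh(Y_v^N|X^N)
\ge\kappa_v+2n\log(\pi e\sigma^2)-o(1).
\end{align*}
The loss of user $v$ is thus at least $\alpha_v+\kappa_v-o(1)$. It remains
to prove that
\begin{equation}
\sum_v\mu_v(\alpha_v+\kappa_v)\ge\Phi^\star-o(1).\label{eq:goal}
\end{equation}
We may assume $\sum_v\mu_v\alpha_v\le\Phi^\star$. In each class $c$, choose
a user $v(c)$ with the smallest $\alpha_v$, and call this value $\alpha_c$.
Then $\sum_c\mu_c\alpha_c\le\sum_v\mu_v\alpha_v$, and the $\alpha_c$ are
bounded independently of $n$, $N$, and $\sigma$.

\subsection{Fluctuations of an Arbitrary Input}

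Fix $r$. Choose an orthonormal basis of the span of the elements
$K_{vu}^*\theta^a$, over all $u$, $v$, and $a\le r$. Let $m$ be its size,
$\hat Q:\mathbb C^{2n}\to\mathbb R^m$ the corresponding vector of quadratic
forms, and $\hat K_{vu}$ the $r\times m$ matrix of $\Pi_rK_{vu}$. Then
$Q_{K_{vu}^*\theta^a}=(\hat K_{vu}\hat Q)_a$.

The total variation distance between $p_*$ and $p_0$ is at most $1/n$. By
Lemma~\ref{lem:nli}(a) and Skorokhod's representation theorem, there is a
Markov kernel that maps $Y\sim p_*$ to an exactly standard Gaussian
$G\in\mathbb R^m$, with $\hat Q(Y)-G\to0$ in probability as $n\to\infty$. We
call the joint distribution of $(Y,G)$ the \emph{reference distribution}.

Apply this kernel separately to each frame of $Y_{v(c)}^N$. Together with
the input of user $v(c)$, this defines a distribution of triples
$(X^N,Y^N,G^N)$. For each $u\in c$, use its conditional distribution given
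the first entry, and fresh randomness, to attach a pair
$(\hat Y_u^N,G_u^N)$ to the actual input $X_u^N$. The resulting triples are
independent across users, identically distributed within classes, and
independent of the channel noise. By data processing,
\begin{equation}
D(G_u^N)\le N\alpha_c,\qquad u\in c.\label{eq:DG}
\end{equation}

Relative entropy with respect to a product measure is superadditive and
convex. Thus the distribution $P'$ of
$(\hat Y_{u,J},G_{u,J})_{u\in\mathcal U}$ has bounded relative entropy with
respect to the product $P''$ of the reference distributions. This has two
consequences. First, $E\|G_{u,J}\|^2\le C$. Second, since
\[
P'(\mathcal E)\le\frac{D(P'\|P'')+\log2}{\log(1/P''(\mathcal E))}
\]
for every event $\mathcal E$, convergence in probability under $P''$ implies
convergence in probability under $P'$.

All the quantities in Lemma~\ref{lem:nli} are continuous functions of one
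frame. For fixed $n$, the inputs are uniformly tight and, by
(\ref{eq:close}), $\hat Y_{u,J}-X_{u,J}\to0$ as $\sigma\to0$. We can
therefore replace $\hat Y_{u,J}$ by $X_{u,J}$. We conclude that, in
probability and for $a,b\le r$,
\begin{equation}
\re\langle H_aX_{v,J},H_bX_{v,J}\rangle\to\delta_{ab},\qquad
\sqrt2\,\nu\re\langle H_aX_{v,J},\zeta_v(X_J)\rangle
-\sum_u(\hat K_{vu}G_{u,J})_a\to0.\label{eq:transfer}
\end{equation}

\subsection{Comparison with the Linear Model}

Fix $v$. In each frame, form the following function of $(X_v,Y_v)$:
\[
\hat T_a=\sqrt2\re\langle iH_aX_v,\ V_v-i\nu s_v(X_v)\rangle,\qquad a\le r .
\]
Given the inputs, the contribution of $w_v$ is Gaussian, and its covariance
is the Gram matrix in (\ref{eq:transfer}). On an enlarged probability space,
write it as the square root of that matrix times $Z$, where $Z^N$ is
standard Gaussian and independent of all the triples. Put
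$T=\sum_u\hat K_{vu}G_u+Z$. By (\ref{eq:first}) and (\ref{eq:transfer}),
$\hat T_J-T_J\to0$ in probability.

Let $\tilde T$ be the projection of $\hat T$, frame by frame, onto the ball
of radius $\varrho$, and put $\Xi=T-\tilde T$. Then
\begin{equation}
E\|\Xi_J\|\le\frac{E\|T_J\|^2}\varrho+E\min\{2\varrho,\|T_J-\hat T_J\|\}
\le\frac C\varrho+o(1).\label{eq:Xi}
\end{equation}
Let $s>0$, let $Z'$ be a further independent standard Gaussian vector, and
write $G=(G_u^N)_{u\ne v}$. Omitting the superscripts $N$,
\begin{align}
I(G;T+sZ')&\le I(G;T+sZ'|X_v)\nonumber\\
&\le I(G;\tilde T|X_v)+I(G;\Xi+sZ'|\tilde T,X_v)\nonumber\\
&\le N\kappa_v+I(\Xi;\Xi+sZ').\label{eq:MI}
\end{align}
The first step uses the independence of $G$ and $X_v$. The last uses the
Markov chain $G\to X\to Y_v$ for the first term, and bounds the second by
$h(\Xi+sZ')-h(sZ')$.

Let $[\,\cdot\,]$ denote rounding to $\mathbb Z^r$, and $H$ discrete
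entropy. The Gaussian channel is memoryless and its mutual information is
concave, so
\[
\frac1NI(\Xi;\Xi+sZ')\le I(\Xi_J;\Xi_J+sZ'_J)
\le H([\Xi_J])+\frac{E\|\Xi_J-[\Xi_J]\|^2}{2s^2}.
\]
For fixed $r$ and $s$, both terms tend to zero with $E\|\Xi_J\|$. For the
first, note that $\|[\Xi_J]\|\le2\|\Xi_J\|$, and that the maximum entropy on
$\mathbb Z^r$ vanishes with the mean norm. Since $\varrho$ in (\ref{eq:Xi})
is arbitrary, (\ref{eq:MI}) gives
\begin{equation}
\kappa_v\ge\frac1NI(G;T+sZ')-o(1).\label{eq:kappa}
\end{equation}

Combine (\ref{eq:DG}), (\ref{eq:kappa}), and Lemma~\ref{lem:epi}. Up to
$o(1)$, the left-hand side of (\ref{eq:goal}) is at least the value of
$\Phi^\star$ for the operators $\Pi_rK_{vu}/\sqrt{1+s^2}$. Letting $s\to0$
and $r\to\infty$, the continuity of $\Phi^\star$ proves (\ref{eq:goal}).
This completes the proof of Theorem~\ref{thm:main}.

\section{Analytical Results}

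\subsection{The Optimal Cost Function}

Inserting (\ref{eq:fixed}), solved for $K_{vu}^r$, into (\ref{eq:cost})
gives the cost function for a user in class $c$:
\begin{equation}
\lambda_c=\frac1{2\mu_c}\sum_{u\in c}\sum_v\mu_v
\big\|R_v^{1/2}K_{vu}^rQ\big\|^2 .\label{eq:optcost}
\end{equation}
Its loss approaches $\Phi^\star$ as $r\to\infty$. A sequence is charged for
the PPN that it causes to the \emph{other} users, after the discount applied
by their decoders. Intrachannel NLI, on which the numerical selection in
\cite{SCFK} was based, does not appear. This gives a precise form, in the
iterated limit, to the suggestion in \cite{SCFK} that the cost function
should be adapted to the WDM scenario and to the decoder.

\subsection{Duality of Shaping and Detection}

\begin{corollary}\label{cor:dual}
The following statements hold in the iterated limit.

(a) With unbiased Gaussian inputs and optimal detection, the loss of user
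$v$ is $\frac12\log\det(I+\sum_uK_{vu}K_{vu}^*)$.

(b) Consider either the sum rate for any channel plan, or model \emph{c} for
a user about which the channel plan is symmetric. Sequence selection with
the Euclidean metric ($R_v=I$ in (\ref{eq:metric})) comes arbitrarily close
to the corresponding rate in (a).

(c) In both cases, $\Phi^\star$ is strictly smaller than this common loss.
\end{corollary}

\begin{IEEEproof}
For a positive trace-class operator $B$, we have
$\inf_R\{\ell(R)+\tr(RB)\}=\log\det(I+B)$. Section~V with $S=I$ gives the
achievability of (a). For its converse, repeat Section~VI-C with
$\hat Y_u=X_u$ and with $p_0$ in place of $p_*$. The $G_u^N$ are then
standard Gaussian, and (\ref{eq:kappa}) gives the determinant.

For (b), (\ref{eq:F}) and (\ref{eq:K}) imply the reciprocity
$K_{vu}^*=K_{uv}$. With $R=I$, the infimum of the sum-rate loss $\Phi$ is
\[
\tfrac12\sum_u\log\det\Big(I+\sum_vK_{vu}^*K_{vu}\Big)
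=\tfrac12\sum_u\log\det\Big(I+\sum_vK_{uv}K_{uv}^*\Big),
\]
which is the sum of the losses in (a). In model \emph{c}, the infimum is
$\frac12\log\det(I+\sum_uK_{vu}^*K_{vu})$. Here $K_{vu}^*=K_{vu'}$, where
$u'$ is the mirror image of $u$ about $v$, and the result follows.

For (c), start from $S=I$ and nearly optimal $R_v$, which can be chosen
uniformly bounded below. Optimizing $S_c$ lowers $\Phi$ by
$\frac{\mu_c}2[\tr B-\log\det(I+B)]$, where $I+B$ is the right-hand side of
the second equation in (\ref{eq:fixed}). This decrease is bounded away from
zero, because $F(0)>0$ implies $K_{vu}\ne0$.
\end{IEEEproof}

\subsection{Two Users}

Define
\[
\varphi(g)=\frac{s-1}2-\log s,\qquad s=\frac2{1+\sqrt{1+4g}} .
\]

\begin{corollary}
Consider two users under model \emph{c}, and let $g_1,g_2,\ldots$ be the
eigenvalues of $K_{12}K_{12}^*$. Then $\Phi^\star=\sum_l\varphi(g_l)$, and
the sum-capacity loss is twice this value. If $f=1$ and $d=|d_2-d_1|>1$,
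then
\begin{equation}
\lim_{\nu\to\infty}\lim_{\tau\to\infty}\frac{\Phi^\star}{\tau\nu}
=\frac{8\sqrt2}\pi\log\frac{d+1}{d-1}.\label{eq:closed}
\end{equation}
For the loss in Corollary~\ref{cor:dual}(a), the same limit is larger by the
factor $3\pi/8$.
\end{corollary}

\begin{IEEEproof}
For an operator of finite rank, (\ref{eq:fixed}) is solved in the bases of
singular vectors by diagonal $S$ and $R$, with entries satisfying
$s(1+g_ls)=1$. Each mode contributes $\varphi(g_l)$. This solution is
optimal by Section~VI-A, and the general formula follows by continuity. For
the sum rate, $\Phi$ splits into two copies of this problem, in $(S_2,R_1)$
and in $(S_1,R_2)$.

Let $s_l(x)$ be the singular values of the operator with kernel
$F(x(d+\omega'-\omega))$ on $L^2[0,1]$. After complexification, the singular
values of $K_{12}$ are $\sqrt2\,\nu m\,s_l(j/\tau)$, where $j\in\mathbb Z$
and $m$ runs through $3,1,1,1$. Hence
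\begin{equation}
\lim_{\tau\to\infty}\frac{\Phi^\star}\tau
=\int_{\mathbb R}\sum_{m,l}\varphi\big(2\nu^2m^2s_l(x)^2\big)\,dx.
\label{eq:integral}
\end{equation}
The Riemann sums converge because the integrand is continuous and
$O(x^{-2})$, by $\varphi(g)\le g/2$ and $d>1$.

For $f=1$, that operator equals
$(2\pi ix)^{-1}(\mathcal C-e^{-2\pi ixd}E_x\mathcal CE_x^*)$. Here
$\mathcal C$ has kernel $1/(d+\omega'-\omega)$, and $E_x$ is multiplication
by $e^{2\pi ix\omega}$. The reflection $\omega\mapsto1-\omega$ turns the
kernel of $\mathcal C$ into $\int_0^\infty e^{-t(d-1+\omega+\omega')}dt$,
which is positive semidefinite. The singular values $c_l$ of $\mathcal C$
therefore satisfy
\[
\sum_lc_l=\int_0^1\frac{d\omega}{d-1+2\omega}=\frac12\log\frac{d+1}{d-1}.
\]
As $|x|\to\infty$, $E_x$ tends weakly to zero. Approximating $\mathcal C$ by
operators of finite rank shows that the sequence $2\pi|x|s_l(x)$ tends to
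$c_1,c_1,c_2,c_2,\ldots$ By Weyl's inequality, it is always bounded by twice
this sequence.

Integration by parts with $y=s/\sqrt{1-s}$ gives
\[
\int_{\mathbb R}\varphi(y^{-2})\,dy=\int_0^1\frac{2-s}{\sqrt{1-s}}\,ds
=\frac83 .
\]
Substitute $x=\nu y$ in (\ref{eq:integral}). By dominated convergence, the
limit in (\ref{eq:closed}) is
$2\cdot\frac83\cdot\frac{\sqrt2}{2\pi}\cdot6\sum_lc_l$, as stated. For
Gaussian inputs, $\varphi(g)$ is replaced by $\frac12\log(1+g)$, and $8/3$
by $\int_{\mathbb R}\frac12\log(1+y^{-2})\,dy=\pi$.
\end{IEEEproof}

With the limits taken in the stated order, (\ref{eq:expansion}) and
(\ref{eq:closed}) give the following loss, in nats per symbol and
polarization:
\begin{equation}
\frac{4\sqrt2}\pi\,\frac{\gamma P\sqrt{\SNR}}{2\pi|\beta_2|W^2}
\log\frac{d+1}{d-1}.
\end{equation}
It depends on the link length only through the SNR. It is also linear in
$\nu$, whereas the value of $\Phi$ without shaping or PPN detection
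($S=R=I$) is quadratic in $\nu$. Either technique alone already achieves the
linear growth. Using both removes a further fraction
$1-8/(3\pi)\approx15\%$ of the loss, and no code removes more.

\section{Conclusion}

For the weakly nonlinear Manakov WDM channel with periodic frames and finite
bandwidth, we have determined the first-order capacity loss in the iterated
limit of high SNR and long memory. The result covers the capacity region of
any finite number of users, as well as the single-user problem with
identically distributed interferers. Sequence selection, introduced in
\cite{SCFK} as a bounding technique, is optimal in this regime when it is
driven by (\ref{eq:optcost}) and paired with the metric (\ref{eq:metric}).

The reciprocity of the Kerr interaction makes shaping and detection
interchangeable when only one of them is used. In the two-user case, their
gains overlap to a large and exactly computable extent. This agrees
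qualitatively with the simulations in \cite{SCFK,CPFS}, and shows that such
an overlap persists with an optimal cost function.

The analysis keeps $\nu$ and $\tau$ fixed, so that the interchannel NLI per
symbol is asymptotically weaker than the amplifier noise. It remains open
whether the formula extends to nonperiodic transmission, and to $\nu$ of
order $\sqrt M$ or larger, where the two impairments become comparable.

\end{document}
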